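# Competitive Robust Quarantine Control of Bounded-Rate Epidemic Processes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized polynomial-time feedback controller for quarantining a continuous-time stochastic epidemic, and bound its cost relative to the best feedback policy. The network is an arbitrary directed graph on $n$ nodes. We assume that the rates are known, that cases are observed at sampling times, that all nodes cost the same to quarantine, and that each case has a bounded total transition rate per sampling period. Over $N$ periods, the expected cost is $O(N^4\log^2(nN))J^\star+O(1)$. For the SIS process, $J^\star$ is the optimal value of the exact Markov decision problem. For the SEIV process, the bound holds for the exact dynamics, and $J^\star$ is the optimal value for a worst-case version in which infection confers no immunity. As a consequence, any policy that makes this version decay at a fixed exponential rate can be matched, at $O(\log^6 n)$ times its cost plus one, by a tractable policy with logarithmic expected elimination time, provided mean case durations are bounded. Under the same assumptions, we show that knowing all future contacts and recoveries is worth a factor of at most $O(N\log^2(nN))$, and that the factor $N$ is necessary.

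## I. Introduction

An epidemic can always be stopped by quarantining every case. The real question is how much of that quarantine is necessary. On a network of $n$ individuals, this is a Markov decision problem with exponentially many states and actions, and most of the literature replaces it with something simpler (see the survey [2]).

One approach optimizes a mean-field or spectral condition, either once [3]–[5] or over a receding horizon [6]. Its optimality guarantees refer to that condition. A second approach treats the exact SIS process with a movable budget of curing rate [7]–[9]. It relates the required budget to the CutWidth of the graph, and does not concern quarantine. For isolation in exact models, Babay et al. [11] give bicriteria approximations for interventions fixed in advance, and Li et al. [10] formulate the feedback problem and approximate one step of it. General sampling methods for multistage problems are polynomial only for a fixed number of stages [12].

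Our starting point is the economic model predictive controller of Watkins, Nowzari and Pappas [1]. They use a robust moment closure to certify that a quarantine reduces the expected number of cases of the exact SEIV process over one sampling period, and they deduce a bound on the elimination time. The quarantine is found by local search, and they leave open how much an ideal controller could save. In Section V-B we show that the saving can be of order $n$, even when their one-step problem is solved exactly.

*The main contribution of this paper* is a polynomial-time controller with a cost guarantee against all feedback policies. Its approximation factor is polynomial in the horizon and in $\log n$. Since fast elimination means a horizon of order $\log n$, the factor is then polylogarithmic. We bound the total outgoing rate of each case, but impose no symmetry, no bound on incoming rates and no spectral condition. The competing policy faces the same transmission rates, and may observe and act in continuous time. For SIS, the comparison is with the true optimum. For SEIV, it is with policies that must also work when infection confers no immunity. To our knowledge, no such guarantee was known for either model.

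There are two technical steps. The first is a closure which bounds exponential moments of every increasing function of the process by first moments of a slightly inflated process. The second is a backward sampling procedure which divides the task of containment into many small tasks. Each small task can be performed cheaply by feedback, and the same procedure yields a lower bound on the cost of every policy.

We use several established ideas. Additive set-valued processes and their duals are due to Harris [13]. Swart [14] uses a small change of rates to pay for an exponential transform, in his proof of exponential decay for subcritical contact processes. Estimating reachability by backward samples is standard in influence maximization [15], and clairvoyant benchmarks are standard in stochastic control [16].

**Organization of Remainder.** Section II gives the model and the problem. Section III develops the moment bounds. Section IV constructs and analyzes the controller, and bounds the value of foresight. Section V applies the results to fast elimination, and Section VI concludes. Supporting proofs are in the Appendix.

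**Notation and Terminology.** The *increments* of a set function $f$ are the numbers $f(A\cup\{u\})-f(A)$. The function is *submodular* if these do not increase as $A$ grows. A set map $\Gamma$ is *additive* if $\Gamma(\emptyset)=\emptyset$ and $\Gamma(A\cup B)=\Gamma(A)\cup\Gamma(B)$. The letter $C$ denotes constants that depend only on the number $h$ defined in (1).

## II. Model and Problem Statement

### A. The SEIV Process and Its Envelope

Let $\mathcal V$ be a set of $n\ge2$ nodes. In the SEIV process, each node is susceptible, exposed, infected or vigilant. A susceptible node $i$ becomes exposed at rate $\beta_{ij}$ for each exposed node $j$, and at rate $\gamma_{ij}$ for each infected node $j$. The transitions $E\to I$, $I\to V$, $V\to S$ and $S\to V$ have rates $\delta_i>0$, $\eta_i>0$, $\alpha_i$ and $\xi_i$.

We record only the cases. Let $\mathcal U=\mathcal V\times\{E,I\}$ be the set of *sites*, listed in a fixed order, and let $X(t)\subseteq\mathcal U$ be the set of occupied sites. Let $s_i(t)$ solve
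$$\dot s_i=\alpha_i(1-s_i)-\xi_i s_i,$$
with $s_i(0)=1$ if $i$ is initially susceptible and $s_i(0)=0$ otherwise.

A *transition* $e$ has a source site $u_e$, a rate $\lambda_e(t)$ and an additive map $m_e$. The map fixes every set that does not contain $u_e$. On other sets it acts in one of three ways.

- A *contact* from $(j,E)$ or $(j,I)$ adds the site $(i,E)$. Its rate is $s_i(t)\beta_{ij}$ or $s_i(t)\gamma_{ij}$, respectively.
- An *onset* replaces $(i,E)$ by $(i,I)$, at rate $\delta_i$.
- A *recovery* removes $(i,I)$, at rate $\eta_i$.

Give each transition an independent Poisson process of *marks* with rate $\lambda_e(t)$.

**Definition 1 (Envelope and Admissible Processes).** The *envelope* is the process that applies $m_e$ at every mark of $e$. An *admissible process* is built from the same marks, but may discard contact marks according to any randomized, nonanticipating rule.

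The envelope accounts for spontaneous vigilance through $s_i$. It grants no immunity to a node that is or has been a case, so both sites of a node may be occupied.

**Proposition 1 (SEIV Is Admissible).** *Under any controller that observes only the initial state and the history of $X$, the set of cases of the exact SEIV process has the law of an admissible process.*

*Proof:* See Appendix A. $\square$

If one takes $s_i\equiv1$ instead, every law of immunity, Markovian or not, gives an admissible process. The SIS process fits the same description with one site per node, only contacts and recoveries, and $s_i\equiv1$. *The SIS process is its own envelope.* All results below cover both models.

### B. Control Architecture

As in [1], a controller selects a set $a(t)\subseteq\mathcal V$ of quarantined nodes, and contacts leaving these nodes are suppressed. Fix a sampling period $\Delta t$, and write $t_k=k\Delta t$ and $X_k=X(t_k)$. A *sampled-data* controller observes $X$ and changes $a$ only at the times $t_k$. All controllers know the rates and the initial state.

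Let $h\ge1$ satisfy
$$\Delta t\sum_{e:\,u_e=u}\lambda_e(t)\le h\qquad\text{for all }u\in\mathcal U,\ t\ge0. \tag{1}$$
We treat $h$ as a constant. Faster sampling achieves $h=1$ on any network, at the price of more sampling periods. Let $\mu=\max_i(\delta_i^{-1}+\eta_i^{-1})$ be the largest mean duration of a case, with $\delta_i^{-1}$ omitted for SIS, and put $\nu=1+\mu/\Delta t$.

### C. Problem Statement

Given a deadline $T=N\Delta t$ with $N\ge1$, the cost of a controller is
$$J=\mathbb E\Big[\frac1{\Delta t}\int_0^T|a(t)|\,dt+|X_N|\Big]. \tag{2}$$
The terminal term represents the cost of quarantining the remaining cases until they recover.

Let $J^\star$ be the infimum of (2) on the envelope over all nonanticipating controllers, including those that observe and switch continuously. For SIS, this is the exact optimum. In general, no controller can guarantee less than $J^\star$ on all admissible processes. We seek a sampled-data controller that comes close to $J^\star$ on every admissible process, and whose expected running time is polynomial in $n$ and $N$. Real operations and uniform random samples count as one step.

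## III. Robust Bounds for Exponential Moments

Let $\Gamma_k$ be the random additive map obtained by applying all marks in $(t_k,t_{k+1}]$, with no quarantine. Fix the parameters
$$\iota=(nN)^{-6},\qquad L=e^{2h},\qquad b=\lceil\log_2(2ne^{8h}/\iota)\rceil,\qquad \kappa=\frac1{10Nb}. \tag{3}$$
Note that $2h\le b\le C\log(nN)$.

We define two perturbations of $\Gamma_k$. In both, the ordinary marks of $e$ have the reduced rate $(1-\kappa)\lambda_e$, and there are new marks at rate $2\kappa\lambda_e$.

- In the *inflated* map $\Gamma_k^+$, a new mark acts by $A\mapsto A\cup m_e(A)$.
- In the *deflated* map $\Gamma_k^-$, a new mark acts by $A\mapsto A\cap m_e(A)$. This does nothing if $e$ is a contact, and removes $u_e$ otherwise.

Both maps are additive. The perturbations are used only for prediction and analysis.

**Theorem 1 (Exponential Moment Closure).** *Let $f$ have increments in $[0,\varepsilon]$, and let $0\le\theta\le\kappa/(\varepsilon L)$. Then, for every $A\subseteq\mathcal U$,*
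$$\mathbb E\,e^{\theta f(\Gamma_k(A))}\le e^{\theta\,\mathbb Ef(\Gamma_k^+(A))},\qquad \mathbb E\,e^{-\theta f(\Gamma_k(A))}\le e^{-\theta\,\mathbb Ef(\Gamma_k^-(A))}.$$

*Proof:* See Appendix B. $\square$

Theorem 1 has no error term, so it can be iterated over the whole horizon. The next result shows that the perturbation changes submodular expectations by only a constant factor over $N$ periods.

**Proposition 2 (Accuracy of the Closure).** *Let $f$ be submodular, with $f(\emptyset)=0$ and increments in $[0,1]$. Then*
$$\mathbb Ef(\Gamma_k(A))\ge\big(1-\tfrac1{2N}\big)\mathbb Ef(\Gamma^+_k(A))-\iota,$$
$$\mathbb Ef(\Gamma^-_k(A))\ge\big(1-\tfrac1{2N}\big)\mathbb Ef(\Gamma_k(A))-\iota.$$

*Proof:* See Appendix C. $\square$

Both results remain true under a fixed quarantine, since this only sets some rates to zero. Finally, we bound what any controller can achieve in one period.

**Lemma 1 (Effect of Quarantine).** *Let $f$ have increments in $[0,1]$, and put $g(A)=\mathbb Ef(\Gamma_k(A))$. On the envelope, every nonanticipating controller satisfies*
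$$\mathbb Ef(X_{k+1})\ge\mathbb Eg(X_k)-\frac{2hL}{\Delta t}\,\mathbb E\int_{t_k}^{t_{k+1}}|a(t)|\,dt.$$

*Proof:* See Appendix B. $\square$

## IV. Controller Design and Cost Analysis

The controller has a planning stage, run once on simulated data, and a feedback stage. It uses the parameters
$$p=\frac1{4N},\qquad \sigma=\frac{\iota}{32},\qquad \theta=\frac{24\log(nN)}p,\qquad \varepsilon=\frac{\kappa}{\theta L}.$$
These satisfy
$$2N\sigma\le p/4,\qquad e^{-\theta p/4}=\iota,\qquad 1/\varepsilon\le CN^2\log^2(nN). \tag{4}$$

### A. Planning

A *watch list* is a sequence $H=(H_0,\dots,H_N)$ of sets of sites. Consider the inflated process in which listed cases are deleted:
$$Y_0=X_0\setminus H_0,\qquad Y_{k+1}=\Gamma_k^+(Y_k)\setminus H_{k+1}.$$
Define its hitting probabilities by $U_k(Z)=\Pr(Y_k\cap Z\ne\emptyset)$.

A *guard* is a triple $g=(l,Z,H)$ with $0\le l\le N$ and $Z\cap H_l=\emptyset$. Its task is to keep the infection out of $Z$ at time $t_l$, given that cases on the list $H$ are dealt with. Its *risk functions* are
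$$F^g_l(A)=\mathbf 1\{A\cap Z\neq\emptyset\},\qquad F^g_k(A)=\mathbb EF^g_{k+1}\big(\Gamma_k^+(A\setminus H_k)\big)\quad(k<l). \tag{5}$$
In particular, $F_0^g(X_0)=U_l(Z)$.

By additivity, each $U_k$ and each $F_k^g$ has the form $A\mapsto\Pr(A\cap R\ne\emptyset)$, for a random set $R$ obtained from one simulation. We write $\tilde U_k$ and $\tilde F_k^g$ for the empirical averages over $M$ fresh independent samples of $R$. The number $M$ is fixed in the proof of Theorem 2.

**Algorithm 1 (Backward Planning).** Start with $H_k=\emptyset$ for all $k$. While $H_N\ne\mathcal U$, perform the following *round*.

1. Form $\tilde U_0,\dots,\tilde U_N$ for the current list $H$. Put $D_N=\mathcal U\setminus H_N$.
2. For $k=N,N-1,\dots,0$:
   - If $\tilde U_k(D_k)\le1-p$, put $\zeta_k=Z_k=D_k$.
   - Otherwise, call level $k$ *trimmed*. Let $\zeta_k$ be the shortest initial segment of $D_k$ with $\tilde U_k(\zeta_k)>1-p$, and let $Z_k$ be $\zeta_k$ without its last site.
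   - Record the guard $g=(k,Z_k,H)$, with a copy of the current list, and form its estimates $\tilde F^g_j$ for $j<k$.
   - If $k>0$, draw a fresh copy of $\Gamma^+_{k-1}$ and put $D_{k-1}=\{u\notin H_{k-1}:\Gamma^+_{k-1}(\{u\})\cap\zeta_k\ne\emptyset\}$.
3. Replace $H_k$ by $H_k\cup\zeta_k$ for every $k$.

Each round enlarges $H_N$, so there are at most $2n$ rounds and $2n(N+1)$ guards. Let $\bar H$ be the final list.

### B. Feedback

**Algorithm 2 (Guarded Quarantine).** At each time $t_k$ with $0\le k\le N$, let $B_k$ be the set of occupied sites at nodes not yet quarantined.

1. For each guard $g=(l,Z,H)$ with $l>k$, compute
$$Q_k^g\in\operatorname*{argmin}_{Q\subseteq B_k}\ \big\{\varepsilon|Q|+\tilde F^g_k(B_k\setminus Q)\big\}. \tag{6}$$
2. Quarantine until the deadline every node that has a site in $B_k\cap\bar H_k$ or in some $Q^g_k$.

Problem (6) is a minimum-weight vertex cover in a bipartite graph. Each site of $B_k$ has weight $\varepsilon$, each sample $R$ has weight $1/M$, and a site is joined to the samples that contain it. It is therefore solved by one maximum flow computation.

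Let $n_q$ be the number of nodes that Algorithm 2 selects, including those selected at time $T$. Since $\bar H_N=\mathcal U$, every case at time $T$ is at a selected node. Hence
$$J\le(N+2)\,\mathbb En_q. \tag{7}$$

### C. Bounding the Cost

**Theorem 2 (Competitive Quarantine Control).** *Assume (1). For fixed $h$, Algorithms 1 and 2 run in expected time polynomial in $n$ and $N$. On every admissible process,*
$$\mathbb En_q\le C\big[N^3\log^2(nN)\,J^\star+1/N\big],\qquad J\le C\big[N^4\log^2(nN)\,J^\star+1\big].$$

*Proof:* We first dispose of the sampling error. We then construct a potential from the plan, and show that it bounds $J^\star$ from below and $\mathbb En_q$ from above.

*Step 1: Sampling error.* At most $2n(N+1)^2$ functions are estimated, each on at most $4^n$ sets. Take $M=\lceil Cn\log(nN)/\sigma^2\rceil$. By Hoeffding's inequality, all estimates are uniformly accurate to within $\sigma$, except with probability $\iota$. This choice also gives the claimed running time.

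For the analysis, replace any inaccurate estimate by the exact function at the moment it is formed. This changes $\mathbb En_q$ by at most $n\iota$. We may thus assume that all estimates are accurate. In every round, we then have
$$U_k(Z_k)\le1-p/2,\qquad U_k(\zeta_k)\ge(1-2p)\,U_k(D_k), \tag{8}$$
and $U_k(\zeta_k)\ge1-2p\ge1/2$ at every trimmed level.

*Step 2: A lower bound for all controllers.* Let $\zeta^r_k$ be the set $\zeta_k$ of round $r$, taken to be empty if that round is not performed. Averaging over the randomness of Algorithm 1, define the deterministic functions
$$\Phi_k(A)=\mathbb E\sum_r\mathbf 1\{A\cap\zeta_k^r\neq\emptyset\}.$$
Each $\Phi_k$ is submodular and vanishes at $\emptyset$. For fixed $k$, the sets $\zeta^r_k$ are disjoint, so the increments of $\Phi_k$ lie in $[0,1]$. In particular, $\Phi_N(A)\le|A|$.

If $A$ meets $\zeta^r_k$, then its image under the copy of $\Gamma_k^+$ drawn in round $r$ meets $\zeta^r_{k+1}$. That copy is independent of $\zeta^r_{k+1}$. Summing over $r$ gives
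$$\Phi_k(A)\le\mathbb E\Phi_{k+1}(\Gamma_k^+(A)).$$
Now run any nonanticipating controller on the envelope. Lemma 1 and Proposition 2 give
$$\mathbb E\Phi_{k+1}(X_{k+1})\ge\big(1-\tfrac1{2N}\big)\mathbb E\Phi_k(X_k)-\iota-\frac{2hL}{\Delta t}\mathbb E\int_{t_k}^{t_{k+1}}|a(t)|\,dt.$$
We iterate this, use $(1-\frac1{2N})^N\ge\frac12$ and $\Phi_N(X_N)\le|X_N|$, and take the infimum over controllers. The result is
$$\Phi_0(X_0)\le4hL\,J^\star+2N\iota. \tag{9}$$

*Step 3: The total risk in the plan.* Consider one round, conditioned on the earlier rounds. Recall that $\zeta_k$ avoids $H_k$ and that $Y_{k-1}$ avoids $H_{k-1}$. By additivity, averaging over the fresh copy of $\Gamma^+_{k-1}$ gives
$$\mathbb E[U_{k-1}(D_{k-1})\mid\zeta_k]=U_k(\zeta_k).$$
Together with (8), this yields
$$\mathbb EU_0(\zeta_0)\ge(1-2p)^k\,\mathbb EU_k(\zeta_k)\ge\tfrac12\mathbb EU_k(\zeta_k).$$
Moreover, $U_0(\zeta_0)=\mathbf 1\{X_0\cap\zeta_0\ne\emptyset\}$. Writing $U_k^r$ for the hitting probabilities of round $r$ and summing, we obtain
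$$\mathbb E\sum_r\sum_{k=0}^NU^r_k(\zeta^r_k)\le2(N+1)\,\Phi_0(X_0). \tag{10}$$

*Step 4: The cost of one guard.* Condition on the plan and its estimates, and run Algorithm 2 on an admissible process. Let $K_k\subseteq B_k$ consist of the sites whose nodes are still free after the decision at $t_k$. No infection leaves a quarantined node, so
$$B_{k+1}\subseteq\Gamma_k(K_k).$$
Here $\Gamma_k$ is built from the actual marks, and is independent of the history $\mathcal F_k$ up to $t_k$.

Fix a guard $g=(l,Z,H)$ and drop its superscript. Define
$$\hat F_k(A)=\min_{Q\subseteq A}\{\varepsilon|Q|+F_k(A\setminus Q)\},\qquad W_k=\varepsilon\sum_{j<k}|Q_j|+\hat F_k(B_k).$$
Then $\hat F_k\le F_k$. The function $\hat F_k$ is increasing because $F_k$ is. Its increments are at most $\varepsilon$, because an added site can be put into $Q$.

Since $H_k\subseteq\bar H_k$, the set $K_k$ avoids $H_k$. Theorem 1 and (5) therefore give, for $k<l$,
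$$\mathbb E\big[e^{\theta\hat F_{k+1}(B_{k+1})}\mid\mathcal F_k\big]\le e^{\theta F_k(K_k)}\le e^{\theta F_k(B_k\setminus Q_k)}.$$
By (6) and the accuracy of $\tilde F_k$, we have $\varepsilon|Q_k|+F_k(B_k\setminus Q_k)\le\hat F_k(B_k)+2\sigma$. Thus
$$\mathbb E[e^{\theta W_{k+1}}\mid\mathcal F_k]\le e^{\theta(W_k+2\sigma)}.$$
As $W_0\le F_0(X_0)=U_l(Z)$, it follows that $\mathbb Ee^{\theta W_l}\le e^{\theta(U_l(Z)+2N\sigma)}$. Jensen's and Markov's inequalities, with (4) and (8), now give
$$\mathbb EW_l\le U_l(Z)+2N\sigma,\qquad\Pr(W_l\ge1)\le e^{-\theta p/4}=\iota.$$

Define the *load* of the guard as $\sum_{j<l}|Q_j|+|B_l\cap Z|$. We have $\hat F_l(A)=\min\{1,\varepsilon|A\cap Z|\}$. The load therefore equals $W_l/\varepsilon$ when $W_l<1$, and it never exceeds $W_l/\varepsilon+2n$. Its expectation is at most
$$\varepsilon^{-1}\big(U_l(Z)+2N\sigma\big)+2n\iota. \tag{11}$$

*Step 5: Summation.* Every site that causes a quarantine is either counted in the load of a guard or is the last site of $\zeta_k^r$ at a trimmed level. The number of trimmed levels is at most $2\sum_{r,k}U_k^r(\zeta_k^r)$. Since $Z_k\subseteq\zeta_k$, inequalities (10) and (11) give
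$$\mathbb En_q\le2(N+1)\big(\varepsilon^{-1}+2\big)\Phi_0(X_0)+2n(N+1)\big(2N\sigma/\varepsilon+2n\iota\big)+n\iota.$$
Substitute (4) and (9). Since $\iota=(nN)^{-6}$, the terms that do not contain $J^\star$ total at most $C/N$. This proves the first bound, and (7) gives the second. $\square$

**Remark 1 (Infection Costs).** The bound on $J$ remains true if $\sum_{k<N}\sum_{u\in X_k}c_k(u)$ is added to (2), for any weights $c_k(u)\in[0,1]$. Indeed, the proof applies to every system of contacts, onsets and recoveries that satisfies (1) and has at most two sites per node.

Before period $k$, insert a period simulated by the controller. In it, the only transitions are contacts from each $u$ to a new, never-recovering node $(u,k)$, at rate $c_k(u)/\Delta t$. A free case at $u$ reaches this node with probability between $c_k(u)/2$ and $c_k(u)$. The enlarged system has $O(nN)$ nodes and $2N$ periods, and its optimum is at most the optimum with infection costs. Under our controller, free cases incur expected infection cost at most $2\mathbb En_q$, and quarantined cases at most $2N\,\mathbb En_q$.

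### D. Bounding the Value of Foresight

A *clairvoyant* controller sees all marks in advance, and then chooses a schedule $\mathbf a=(a_0,\dots,a_{N-1})$ with one quarantine set per period. Its cost is the random variable
$$J_{\rm cl}=\min_{\mathbf a}\big\{|\mathbf a|+|X_N^{\mathbf a}|\big\},\qquad|\mathbf a|=\sum_k|a_k|,$$
where $X^{\mathbf a}$ is the envelope under the schedule $\mathbf a$.

**Theorem 3 (Prophet Inequality for Quarantine).** *Assume (1). If $\Pr(J_{\rm cl}\le y)\ge1/4$, then*
$$J^\star\le C\nu N\log^2(nN)\,(y+1).$$
*In particular, this holds with $y=2\,\mathbb EJ_{\rm cl}$. Conversely, for every $N\ge2$ there is an SIS instance with $n=2N^3$ and $h=\nu=2$ for which $J^\star\ge N-1$ and $\mathbb EJ_{\rm cl}\le8$.*

*Proof:* See Appendix D. $\square$

## V. Application: Fast Elimination with Few Quarantines

### A. Comparison with Fast Controllers

After the deadline, let our controller quarantine exactly the nodes that are cases at each sampling time. Write $\tau_{\rm elim}=\inf\{t:X(t)=\emptyset\}$, and let $\mathcal C=\Delta t^{-1}\int_0^\infty|a(t)|\,dt$ be the total use of quarantine.

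**Theorem 4 (Cost of Fast Elimination).** *Assume (1). On every admissible process, and in particular on the exact SEIV process, our controller satisfies*
$$\mathbb E\tau_{\rm elim}\le T+2\mu\log(1+4n).$$
*Suppose that a competing controller has $\mathbb E\mathcal C=\mathcal C^\star$ on the envelope.*

*(a) Suppose it achieves $\mathbb E|X_k|\le|X_0|e^{-rt_k}$ there for all $k$, and that $T\ge r^{-1}\log|X_0|$. Then our controller has*
$$\mathbb E\mathcal C\le C\nu N^4\log^2(nN)\,(\mathcal C^\star+1).$$
*If the competitor also never holds more than $\bar a$ nodes at once, then our controller has $\mathbb E\max_t|a(t)|\le CN^4\log^2(nN)\,(\bar a+1)$.*

*(b) Suppose instead that it is a sampled-data controller with $\mathbb E\tau_{\rm elim}\le T/2$ there. Then our controller has*
$$\mathbb E\mathcal C\le C\nu^2N^5\log^4(nN)\,(\mathcal C^\star+1).$$

*Proof:* No exposures occur after $T$. The remaining duration $\tau_u$ of a case $u$ is a sum of at most two independent exponential variables with total mean at most $\mu$. Hence $\mathbb Ee^{\tau_u/(2\mu)}\le2$, and Jensen's inequality gives $\mathbb E\max_u\tau_u\le2\mu\log(1+4n)$. Each remaining case is held for at most $\nu$ periods in expectation, so $\mathbb E\mathcal C\le\nu J$.

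In (a), the competitor has $\mathbb E|X_N|\le1$. Thus $J^\star\le\mathcal C^\star+1$, and $J^\star\le N\bar a+1$ under the further assumption. Our controller has $\max_t|a(t)|\le n_q$, so both claims follow from Theorem 2.

In (b), Markov's inequality shows that, with probability at least $1/4$, the competitor ends the epidemic by time $T$ at cost at most $4\mathcal C^\star$. On this event $J_{\rm cl}\le4\mathcal C^\star$. Now apply Theorems 3 and 2. $\square$

The decay hypothesis in (a) has the form guaranteed in [1, Theorem 4]. For fixed $r$, $\Delta t$, $h$ and $\mu$, we may take $N=O(\log n)$. Both the total quarantine and the peak number of beds are then within a factor $O(\log^6n)$ of one plus the competitor's. Our controller has logarithmic expected elimination time, but it need not reproduce the competitor's decay at intermediate times.

### B. Comparison with One-Step Decay Constraints

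Consider $n/2$ disjoint arcs, each from an infected node to a susceptible node. Take $\gamma=3$, $\delta=\eta=1$, $\alpha=\beta=\xi=0$ and $\Delta t=1/4$, so that $h=1$.

In the exact SEIV process, the expected number of cases on an arc at time $\Delta t$ is $e^{-1/4}>0.77$ if its tail is quarantined. Otherwise, it is at least
$$e^{-1/4}\big(1+\tfrac34(1-e^{-1})\big)>1.14.$$
The stability constraint of [1] requires the average over the arcs to be less than one. Every feasible action therefore quarantines at least $n/6$ nodes in the first period.

With no quarantine, the envelope satisfies $\mathbb E|X(t)|\le\frac n2(1+3t+\frac32t^2)e^{-t}$. For $N=\lceil12\log n\rceil$, this gives $J^\star=O(n^{-2}\log^2n)$. By Theorems 2 and 4, our controller ends this epidemic in expected time $O(\log n)$ at expected cost $O(1)$.

## VI. Summary and Future Work

We have shown that the optimal quarantine problem for the SIS process, on any directed network satisfying (1), can be approximated in polynomial time within a factor polynomial in the horizon and in $\log n$, up to an additive constant. The same holds for the robust version of the SEIV problem. We have also determined the worst-case value of foresight up to logarithmic factors.

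For SEIV, a policy that exploits infection-acquired immunity, or that observes which nodes are vigilant, may cost much less than $J^\star$. We make no claim against such policies, and our arguments rely on a monotonicity that immunity destroys. Our constants grow exponentially in $h$, and we have not optimized the running time or the powers of $N$. It would be of particular interest to know whether a polynomial-time controller can attain the nearly linear ratio of Theorem 3.

## Appendix

### A. Proof of Proposition 1

We use a filtering argument; see [17] for related uses of conditional independence in epidemic control. Condition on the controller's randomness. Let $\rho_i(t)$ be the sum of $\beta_{ij}$ over free exposed nodes $j$ and of $\gamma_{ij}$ over free infected nodes $j$. It is determined by the history of $X$.

The hidden $S/V$ path of node $i$ enters the likelihood of that history only through the factor $\exp(-\int\rho_i\mathbf 1\{i\text{ is susceptible}\}\,dt)$ and the requirement that $i$ be susceptible just before each exposure. The conditional law therefore factors over the nodes. While $i$ is not a case, its unnormalized conditional weights solve
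$$\dot y^S=\alpha_iy^V-(\xi_i+\rho_i)y^S,\qquad\dot y^V=\xi_iy^S-\alpha_iy^V.$$
The conditional probability $\pi_i=y^S/(y^S+y^V)$ that $i$ is susceptible thus satisfies
$$\dot\pi_i=\alpha_i(1-\pi_i)-\xi_i\pi_i-\rho_i\pi_i(1-\pi_i).$$
It starts at $s_i(0)$, equals zero while $i$ is a case, and restarts from zero at recovery. Scalar comparison gives $\pi_i\le s_i$.

Relative to the history of $X$, node $i$ is exposed with intensity $\pi_i\rho_i$, and onsets and recoveries have their nominal rates. The admissible process that keeps each contact mark into $i$ with probability $\pi_i/s_i$ has the same intensities. The intensities of a nonexplosive jump process relative to its own history determine its law [19]. $\square$

### B. Proofs of Theorem 1 and Lemma 1

For $t\in[t_k,t_{k+1}]$, let $\varphi_t(A)$ be the expectation of $f$ at time $t_{k+1}$ for the inflated process started from $A$ at time $t$. Each occupied site creates new sites at rate at most $2h/\Delta t$. One site therefore has at most $L$ descendants in expectation. By additivity, $\varphi_t$ has increments in $[0,\varepsilon L]$.

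Put $\Delta_e=\varphi_t(m_e(A))-\varphi_t(A)$. Since $m_e$ adds at most one site and removes at most one, $\theta|\Delta_e|\le\theta\varepsilon L\le\kappa$. By monotonicity, $\varphi_t(A\cup m_e(A))-\varphi_t(A)\ge\max\{\Delta_e,0\}$. The backward equation gives
$$-\partial_t\varphi_t(A)\ge\sum_e\lambda_e\big[(1-\kappa)\Delta_e+2\kappa\max\{\Delta_e,0\}\big]=\sum_e\lambda_e\big(\Delta_e+\kappa|\Delta_e|\big).$$
Since $e^x-1\le x+x^2$ for $|x|\le1$, it follows that
$$\theta\,\partial_t\varphi_t(A)+\sum_e\lambda_e\big(e^{\theta\Delta_e}-1\big)\le0.$$
Thus $e^{\theta\varphi_t(X(t))}$ is a supermartingale for the uncontrolled envelope, which proves the first inequality.

For the second, define $\varphi_t$ from the deflated process. Now $\varphi_t(A\cap m_e(A))-\varphi_t(A)\le\min\{\Delta_e,0\}$, so that $-\partial_t\varphi_t(A)\le\sum_e\lambda_e(\Delta_e-\kappa|\Delta_e|)$. The same estimate shows that $e^{-\theta\varphi_t(X(t))}$ is a supermartingale.

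For Lemma 1, define $\varphi_t$ from the unperturbed, uncontrolled envelope. Under the controller, the drift of $\varphi_t(X(t))$ is $-\sum\lambda_e\Delta_e$, summed over the suppressed contacts. These have total rate at most $2h|a(t)|/\Delta t$, and each has $\Delta_e\le L$. Integrating over the period proves the lemma. $\square$

### C. Proof of Proposition 2

For $v\in B\subseteq\mathcal U$, let $w_v(B)$ be the increment of $f$ when $v$ is added to the sites of $B$ that precede it. For $v\notin B$, let $w_v(B)=0$. Then $0\le w_v\le1$ and $\sum_vw_v(B)=f(B)$. By submodularity,
$$v\in B'\subseteq B\quad\Longrightarrow\quad w_v(B')\ge w_v(B). \tag{12}$$

Fix a configuration $\omega$ of marks in the period. A site-valued trajectory *meets* a mark $(e,t)$ if it is at $u_e$ just before $t$. It is a *path* if it moves only at marks that it meets, and if after each such mark it lies in the image of $\{u_e\}$ under that mark's map. By additivity, the image of $A$ is the set of endpoints of paths from $A$.

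For each $v$ in this image, let $P_v(\omega)$ be the path from $A$ to $v$ with the fewest jumps. Ties are broken lexicographically by sites and jump times, so the order on trajectories does not depend on $\omega$. Let $j_v$ be the number of jumps of $P_v$, and let $w_v(\omega)$ be the weight of $v$ in the image of $A$.

For both $\Gamma_k$ and $\Gamma_k^+$, the expected number of paths with $j$ jumps is at most $2n(2h)^j/j!$. By (3),
$$\sum_{j>b}2nj\frac{(2h)^j}{j!}\le2n\,2^{-b}e^{8h}\le\iota.$$
In both cases, therefore,
$$\mathbb E\sum_vw_vj_v\le b\,\mathbb E\sum_vw_v+\iota. \tag{13}$$

*The inflated map.* Let $\omega$ be an inflated configuration, and put $\bar f=\mathbb Ef(\Gamma_k^+(A))$. Toss a fair coin for each new mark, and either make it ordinary or delete it. This yields a copy of $\Gamma_k$ with $\Gamma_k(A)\subseteq\Gamma_k^+(A)$. If $P_v$ meets no new mark, then $v\in\Gamma_k(A)$. By (12),
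$$\bar f-\mathbb Ef(\Gamma_k(A))\le\mathbb E\sum_vw_v(\omega)\cdot\#\{\text{new marks met by }P_v(\omega)\}.$$

The Mecke equation [18, Theorem 4.1] states that $\mathbb E\sum_{x\in\omega}\psi(x,\omega)=\int\mathbb E\psi(x,\omega\cup\{x\})\,\lambda(dx)$ for a Poisson process of intensity $\lambda$ and any measurable $\psi\ge0$. The right side above thus equals
$$\sum_{v,e}\int2\kappa\lambda_e(t)\,\mathbb E\big[w_v(\omega')\,\mathbf 1\{P_v(\omega')\text{ meets }(e,t)\}\big]\,dt,$$
where $\omega'$ is $\omega$ with a new mark added at $(e,t)$. We split this according to what $P_v(\omega')$ does at that mark.

Suppose that it stays in place. It is then a path of $\omega$, and every path of $\omega$ is a path of $\omega'$. Hence $P_v(\omega)=P_v(\omega')$, and $w_v(\omega)\ge w_v(\omega')$ by (12). By (1), these terms contribute at most $2\kappa h\bar f$.

Suppose that it jumps. The same reasoning applies with $\omega$ replaced by $\omega$ plus an ordinary mark at $(e,t)$. By the Mecke equation for ordinary marks and (13), these terms contribute at most
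$$\frac{2\kappa}{1-\kappa}\,\mathbb E\sum_vw_vj_v\le4\kappa(b\bar f+\iota).$$
The total is at most $5\kappa b\bar f+\iota=\bar f/(2N)+\iota$, which proves the first inequality.

*The deflated map.* Start from an unperturbed configuration. Turn each mark into a new mark with probability $\kappa$, and add independent new marks at rate $\kappa\lambda_e$. This yields a copy of $\Gamma^-_k$ with $\Gamma_k^-(A)\subseteq\Gamma_k(A)$. Given the original configuration, $P_v$ remains a path with probability at least $1-\kappa j_v-\kappa h$. The second inequality now follows from (12) and (13). $\square$

### D. Proof of Theorem 3

*A submodular upper bound on $J^\star$.* Let $\Pi_k$ be the map that applies only the onset and recovery marks of period $k$. Let $d(u)\in[1,\nu]$ be the expected number of sampling times, counting the present one, at which a case now at $u$ has not yet recovered. Put $d(Q)=\sum_{u\in Q}d(u)$. Then $\mathbb Ed(\Pi_k(Q))\le d(Q)-|Q|$. Define
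$$G_N(A)=|A|,\qquad g_k(K)=\mathbb EG_{k+1}(\Gamma_k(K)),\qquad G_k(A)=\min_{K\subseteq A}\{d(A\setminus K)+g_k(K)\}.$$

By backward induction, $G_k(\emptyset)=0$ and the increments of $G_k$ at $u$ lie in $[0,d(u)]$. Each $G_k$ is also submodular. To see this, note that an increasing submodular function composed with an additive map is submodular, so $g_k$ is. If $K$ and $K'$ are optimal for $A$ and $A'$, then using $K\cup K'$ for $A\cup A'$ and $K\cap K'$ for $A\cap A'$ gives
$$G_k(A\cup A')+G_k(A\cap A')\le G_k(A)+G_k(A').$$

At time $t_k$, take an optimal $K$ for $X_k$, and quarantine the nodes of $Q=X_k\setminus K$ for one period. Then $X_{k+1}\subseteq\Gamma_k(K)\cup\Pi_k(Q)$, so
$$|Q|+\mathbb E[G_{k+1}(X_{k+1})\mid X_k]\le g_k(K)+d(Q)=G_k(X_k).$$
Summing over $k$ gives $J^\star\le G_0(X_0)$.

*A lower tail bound for $J_{\rm cl}$.* Put $\vartheta=\kappa/(\nu L)$ and $\vartheta_k=\vartheta(1-\frac1{2N})^{N-k}$, so that $\vartheta_0\ge\vartheta/2$. Fix a deterministic schedule $\mathbf a$. Apply the second inequalities of Theorem 1 and Proposition 2 to $G_{k+1}/\nu$ under the quarantine $a_k$, and then apply Lemma 1. Since $g_k\ge G_k$ and $2hL\nu\vartheta\le1$, we get
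$$\mathbb E\big[e^{-\vartheta_{k+1}G_{k+1}(X^{\mathbf a}_{k+1})}\mid X_k^{\mathbf a}\big]\le\exp\big(-\vartheta_kG_k(X^{\mathbf a}_k)+|a_k|+\iota\big).$$
Iteration gives $\mathbb Ee^{-\vartheta|X_N^{\mathbf a}|}\le\exp(1+|\mathbf a|-\vartheta G_0(X_0)/2)$. Let $z=1+\log(nN)\ge\vartheta$. Summing over all schedules,
$$\mathbb Ee^{-zJ_{\rm cl}}\le\sum_{\mathbf a}e^{-z|\mathbf a|}\,\mathbb Ee^{-\vartheta|X_N^{\mathbf a}|}\le e^{1-\vartheta G_0(X_0)/2}\Big(1+\frac1{nN}\Big)^{nN}\le e^{2-\vartheta G_0(X_0)/2}.$$
The left side is at least $e^{-zy}/4$. Hence $G_0(X_0)\le2(zy+4)/\vartheta$, and (3) gives the claimed bound.

*The factor $N$ is necessary.* Consider SIS on the complete graph with $n=2N^3$ nodes and $N$ initial cases. Let each arc have contact rate $1/n$, let the recovery rate be $1$, and let $\Delta t=1$.

Under any controller, the drift of $|X(t)|$ is at least $-|a(t)|-|X(t)|^2/n$. The process is dominated by a binary branching process with birth and death rates $1$, so $\mathbb E|X(t)|^2\le N^2+2Nt$. Integrating over $[0,N]$ gives $J^\star\ge N-2N^3/n=N-1$.

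For each initial case $u$, let $\tau_u$ be the time of its first recovery mark. Let $\mathcal S_u$ be the event that the uncontrolled process started from $\{u\}$ is alive at time $N$. On $\mathcal S_u$, the clairvoyant controller quarantines $u$ during the periods that cover $[0,\min\{\tau_u,N\}]$. This shows that
$$J_{\rm cl}\le\sum_u(\tau_u+2)\,\mathbf 1_{\mathcal S_u}.$$
In the dominating branching process, $u$ has $\tau_u$ children in conditional expectation. A child born before time $N/2$ has descendants at time $N$ with probability at most $1/(1+N/2)$. Hence $\Pr(\mathcal S_u\mid\tau_u)\le2\tau_u/N$, a bound which is trivially true when $\tau_u>N/2$. Therefore $\mathbb EJ_{\rm cl}\le2\,\mathbb E[\tau_u(\tau_u+2)]=8$. $\square$
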